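# Higher-Order Moment Matching for Quadratic-bilinear Systems at the Least Possible Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asif, Ahmad, Benner, Feng and Stykel proposed a projection that matches higher-order moments of the first three regular transfer functions of a single-input single-output quadratic-bilinear system. Its size grows quadratically with the order of the moments. We show that the nonlinear moments in their theorem require no additional states. Suppose that the interpolation points are closed under conjugation, that they and their doubles and triples are distinct, and that the $M$ prescribed linear moments are generic. Then the least order of a model satisfying all their conditions is exactly $\lceil M/2\rceil$, which is linear in the order of the moments. Above an explicit threshold on the state dimension, the nonlinearity can be chosen energy-preserving, and the model is then globally stable whenever its linear part is stable. We extend the construction to any number of transfer functions. In that setting we also determine, up to a factor depending on this number, how many interpolation points make the linear order sufficient. The models are built from the moments, and we prove that projection cannot achieve linear growth for all systems.

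## 1. Introduction

This paper concerns real single-input single-output quadratic-bilinear systems

$$
E\dot x=Ax+Nxu+H(x\otimes x)+Bu,\qquad y=Cx,\qquad x(0)=0, \tag{1.1}
$$

with $E,A,N\in\mathbb R^{n\times n}$, $H\in\mathbb R^{n\times n^2}$ and $B,C^T\in\mathbb R^n$. Such systems arise from discretized flow equations, and from other nonlinear models once auxiliary variables are introduced (Gu, 2011). Model reduction seeks a real system of the same kind,

$$
\hat E\dot{\hat x}=\hat A\hat x+\hat N\hat xu+\hat H(\hat x\otimes\hat x)+\hat Bu,\qquad \hat y=\hat C\hat x, \tag{1.2}
$$

of small order $r$. The usual choice is a projection with $V,W\in\mathbb R^{n\times r}$:

$$
(\hat E,\hat A,\hat N,\hat H,\hat B,\hat C)=\bigl(W^TEV,\;W^TAV,\;W^TNV,\;W^TH(V\otimes V),\;W^TB,\;CV\bigr). \tag{1.3}
$$

Moment matching asks that the multivariate transfer functions of the two systems have the same Taylor coefficients at selected points. Projections for the first two transfer functions are due to Gu (2011) and Benner and Breiten (2015). Ahmad et al. (2016) introduced the regular form used here, and Asif et al. (2019) treated higher-order moments of the first three regular transfer functions. Later work covers the selection of points (Khattak et al., 2021), structured systems (Benner et al., 2024) and matrix-free computation (Gao et al., 2026). In these methods, further nonlinear moments are generally obtained by enlarging the bases. The framework of Astolfi (2010) matches steady-state responses instead; see Bai and Scarciotti (2024) for quadratic-bilinear systems and Padhi and Gugercin (2026) for quadratic manifolds.

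The closest approach to ours fixes a linear model first and fits the quadratic operator afterwards. Gosea et al. (2020) do this by least squares on the second transfer function. Karachalios et al. (2025) include the third, which leads to quadratic vector equations. We adopt this two-stage idea. Our contribution is to prove that the resulting nonlinear equations are solvable for all data above explicit orders, and that this gives the least possible order. To our knowledge, neither was known.

Let there be $m$ interpolation points, and let $P,Q,L$ be the orders of the moments of the third transfer function. Under the assumptions on the points stated in Section 2, we prove the following.

1. For generic linear moments, the least order that meets all conditions of Asif et al. (2019, Theorem 4.3) is exactly the order needed for the linear conditions alone (Corollary 3.2). For $P=Q=L$ it is $\lceil m(5P+3)/2\rceil$. Their right basis is spanned by $m(2P+1)(2P+2)$ vectors.
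2. Every system admits a globally stable model satisfying these conditions, with an order linear in $P,Q,L$ (Corollary 3.4). If $P=Q=L$, $m\ge3$ and the linear moments are generic, the least order is attained with an energy-preserving nonlinearity.
3. For every $K\ge3$, all moments of total order less than $D$ of the first $K$ transfer functions can be matched with an energy-preserving nonlinearity (Theorem 4.1). For generic linear moments, the least order again equals the linear one if $m\ge96D^{(K-3)/2}$. This exponent is optimal (Corollary 4.2 and Proposition 4.3).

Energy-preserving nonlinearities are an established way to obtain stability (Schlegel and Noack, 2015; Pontes Duff et al., 2024; Goyal et al., 2025). The new point is that they are compatible with exact matching at these orders. Our models use the moments explicitly and need not have the form (1.3). Proposition 3.5 shows that this departure is necessary.

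Section 2 states the problems and collects the tools. Section 3 treats three transfer functions, and Section 4 treats any number. Section 5 gives examples, and Section 6 concludes.

## 2. Background

### 2.1 Multivariate frequency representation

Put $X(s)=(sE-A)^{-1}$ and $s_k=\omega_1+\dots+\omega_k$. Define $G_1(\omega_1)=X(\omega_1)B$ and

$$
G_k(\omega_1,\dots,\omega_k)=X(s_k)\Bigl(NG_{k-1}(\omega_1,\dots,\omega_{k-1})+\sum_{j=1}^{k-1}H\bigl(G_{k-j}(\omega_{j+1},\dots,\omega_k)\otimes G_j(\omega_1,\dots,\omega_j)\bigr)\Bigr). \tag{2.1}
$$

The $k$-th regular transfer function is $H_k(s_1,\dots,s_k)=CG_k$. For $k\le3$ this is the function $H_{kreg}$ of Asif et al. (2019). As in that paper, quadratic matrices are not required to be symmetric. Averaging $CG_k$ over the permutations of the $\omega_j$ gives the symmetric transfer function (Rugh, 1981).

Hats denote the same objects for (1.2). All models that we construct have $\hat E=I$, and we write

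$$
v(s)=\hat X(s)\hat B,\qquad w(s)=\hat C\hat X(s),\qquad d(s)=\det(sI-\hat A).
$$

With $\hat G_2=\hat G_2(\omega_1,\omega_2)$, the recursion gives

$$
\hat G_2=\hat X(s_2)\bigl(\hat Nv(s_1)+\hat H(v(s_2-s_1)\otimes v(s_1))\bigr), \tag{2.2}
$$

$$
\hat H_3=w(s_3)\Bigl(\hat N\hat G_2+\hat H\bigl(v(s_3-s_2)\otimes\hat G_2\bigr)+\hat H\bigl(\hat G_2(\omega_2,\omega_3)\otimes v(s_1)\bigr)\Bigr). \tag{2.3}
$$

### 2.2 Higher-order moment matching

Throughout, $\{\sigma_1,\dots,\sigma_m\}\subset\mathbb C$ is closed under conjugation. A *jet* is a list of Taylor coefficients at finitely many points, and $\equiv$ denotes equality of jets. A jet on the box $[a,b,c]$ consists of the coefficients of orders at most $a,b,c$ in $s_1,s_2,s_3$ at all points $(\sigma_i,2\sigma_i,3\sigma_i)$. The boxes $[a,b]$ and $[a]$ are defined in the same way.

A jet is *real* if conjugate points carry conjugate coefficients. We use two elementary facts.

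- A real subspace of the real jets is the whole space if its complex span contains every jet.
- A matrix of real jets whose values at the points have full row rank has a real right inverse. To obtain one, invert a nonsingular square submatrix at each point, using the same columns at conjugate points.

For integers $P,Q,L\ge0$, put

$$
P_1=P+\max(Q,L),\qquad P_2=\max(Q,P+L),\qquad Q_2=P+Q .
$$

Each of $P,Q,L,P_2,Q_2$ is at most $P_1$.

**Problem 1.** Let the $3m$ numbers $\sigma_i,2\sigma_i,3\sigma_i$ be distinct, and let $sE-A$ be nonsingular at them. Find a model (1.2), with a pencil that is nonsingular at these numbers, such that

1. $\hat H_1\equiv H_1$ up to order $P_1$ at each $\sigma_i$, order $Q_2$ at each $2\sigma_i$, and order $L$ at each $3\sigma_i$;
2. $\hat H_2\equiv H_2$ on $[P_2,Q_2]$;
3. $\hat H_3\equiv H_3$ on $[P,Q,L]$.

These are the conclusions of Asif et al. (2019, Theorem 4.3). That theorem states that they hold for a projection whose right basis is spanned by

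$$
m\bigl((P_1+1)+(P_2+1)(Q_2+1)\bigr) \tag{2.4}
$$

vectors, under a nonsingularity assumption on the projected pencil. We do not use the theorem. The number of linear conditions in item 1 is

$$
M=m(P_1+Q_2+L+3).
$$

For more transfer functions we prescribe moments by total order.

**Problem 2.** Let $K\ge3$ and $D\ge1$. Let the $Km$ numbers $k\sigma_i$, $k\le K$, be distinct, and let $sE-A$ be nonsingular at them. Find a model (1.2), with a pencil that is nonsingular at these numbers, that matches

1. the moments of $H_1$ of order less than $D$ at every $k\sigma_i$;
2. the moments of $H_k$ of total order less than $D$ at every $(\sigma_i,2\sigma_i,\dots,k\sigma_i)$, for $2\le k\le K$.

Total order is invariant under linear changes of variables. A solution of Problem 2 therefore also matches the symmetric transfer functions to the same order at $(\sigma_i,\dots,\sigma_i)$.

### 2.3 Linear models and energy-preserving terms

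A linear model $(\hat A,\hat B,\hat C)$ is *minimal* if it is reachable and observable. The first lemma is classical rational interpolation theory; see Antoulas and Anderson (1986).

**Lemma 2.1.** *Prescribe a real univariate jet with $J$ coefficients in total.*

*(a) For data outside a proper algebraic set, a minimal real model of order $\lceil J/2\rceil$ interpolates the jet and has no pole at the nodes.*

*(b) In that case, no descriptor model of smaller order with a pencil nonsingular at the nodes interpolates the jet.*

*(c) For all data, there is a minimal real interpolant of order $J+1$ with any prescribed distinct real poles away from the nodes.*

*Proof.* Let $r=\lceil J/2\rceil$.

(a) Fix a real coprime fraction $c_0/d_0$ with $\deg c_0<r=\deg d_0$ and no pole at the nodes. If $J$ is odd, add a real node that is not a pole, and prescribe there the value of $c_0/d_0$. For data $f$, the equations $c\equiv fd$, with $\deg c<r$ and $d$ monic of degree $r$, form a square linear system.

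At the data of $c_0/d_0$ this system is nonsingular. Indeed, a homogeneous solution satisfies $cd_0=c_0d$ by counting zeros, and $\deg d<r$ then forces $c=d=0$. Hence the determinant, the resultant of $c$ and $d$, and the values of $d$ at the nodes are nonzero rational functions of the data. This proves (a).

(b) A descriptor model of order $r'<r$ has a transfer function $c'/d'$ with $\deg c'<r'$ and $\deg d'\le r'$. If it interpolates, then $cd'-c'd$ has $J$ zeros and degree at most $2r-2<J$. So $d$ divides $d'$, which is impossible.

(c) Let $d$ have the prescribed roots, and choose $c\equiv fd$ with $\deg c<J$. Let $\pi$ be the monic polynomial of degree $J$ whose jet is zero. For all but finitely many real $\lambda$, the polynomials $c+\lambda\pi$ and $d$ are coprime. ∎

We call the linear moments in Problem 1 or 2 *generic* if the model in (a) exists and $H_1(\sigma_1)\ne0$. In the next lemma, the linear model is minimal of order $r$ and has no pole at the nodes involved.

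**Lemma 2.2.**

*(a) The maps $\xi\mapsto d\,\xi v$ and $b\mapsto d\,wb$ are bijections from real rows and real columns, respectively, onto the real polynomials of degree less than $r$. Hence every real univariate jet with at most $r$ coefficients is the jet of some $\xi v$ and of some $wb$. The corresponding derivatives of $v$, and those of $w$, are linearly independent.*

*(b) If $r\ge m(P_1+1)$, every real jet $f$ on $[P_1,P_1]$ is a sum of products $(\tau v(s_2-s_1))(\xi v(s_1))$ with real rows $\tau,\xi$. If $f\equiv0$ on $[P,P_1]$, all rows $\xi$ can be chosen with $\xi v\equiv0$ on $[P]$.*

*(c) If $r\ge m(P_1+1)$, every real jet of orders $Q,L$ in $s_2,s_3$ at the points $(2\sigma_i,3\sigma_i)$ equals $w(s_3)Sv(s_3-s_2)$ for a real matrix $S$.*

*Proof.* The maps in (a) are injective by minimality, and hence bijective. The other claims in (a) follow from Hermite interpolation.

For (b), take the Taylor polynomial of $d(s_2-s_1)f$ at each point and expand it in powers of $s_2-s_1$. This gives

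$$
f\equiv\sum_{j=0}^{P_1}\frac{(s_2-s_1)^j}{d(s_2-s_1)}\,\varphi_j(s_1)
$$

with real jets $\varphi_j$ on $[P_1]$. Apply (a) to both factors. If $f$ vanishes on $[P,P_1]$, the Taylor polynomial is divisible by $(s_1-\sigma_i)^{P+1}$, and so is each $\varphi_j$.

For (c), expand in powers of $s_3-s_2$ with coefficients depending on $s_3$, and argue in the same way. ∎

Let $Y$ be symmetric positive definite. We call $\hat H$ *energy-preserving for $Y$* if $x^TY^{-1}\hat H(x\otimes x)=0$ for all real $x$. For real rows $\zeta,\xi$, put

$$
\Omega(\zeta,\xi)=Y(\zeta^T\xi-\xi^T\zeta).
$$

Every sum of terms

$$
x\otimes z\mapsto(\eta z)\,\Omega(\zeta,\xi)x
\qquad\text{or}\qquad
x\otimes z\mapsto(\tau x)\,\Omega(\zeta,\xi)z
$$

is energy-preserving for $Y$. We will repeatedly use that

$$
\zeta x=0\quad\Longrightarrow\quad\Omega(\zeta,\xi)x=(\xi x)\,Y\zeta^T. \tag{2.5}
$$

**Lemma 2.3.** *Let $R\in\mathbb C^{j\times r}$ have full row rank, and let $U\in\mathbb R^{r\times h}$ have full column rank, with $j\le h$. Then $RYU$ has full row rank for all real symmetric $Y$ outside a proper algebraic set. In particular, finitely many such conditions can be met simultaneously in any nonempty open set of symmetric matrices.*

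*Proof.* Delete columns of $U$ so that $h=j$. Choose a basis $(e_a)$ of $\operatorname{im}R^T\cap\operatorname{im}U\subset\mathbb C^r$. Extend it by $(f_a)$ to a basis of $\operatorname{im}R^T$, and by $(g_a)$ to a basis of $\operatorname{im}U$. All these vectors together are independent, so some complex symmetric $Y$ satisfies

$$
e_a^TYe_b=f_a^TYg_b=\delta_{ab},\qquad e_a^TYg_b=f_a^TYe_b=0 .
$$

For this $Y$, the matrix $RYU$ is nonsingular. Thus $\det(RYU)$ is a nonzero polynomial in the entries of a symmetric matrix, and it does not vanish identically on the real ones. ∎

**Lemma 2.4.** *Let $\hat A$ be Hurwitz and $\gamma>\|\hat H_1\|_{\mathcal H_\infty}$. There is a nonempty open set $\mathcal Y$ of positive definite matrices with the following property. If $\hat N=0$ and $\hat H$ is energy-preserving for some $Y\in\mathcal Y$, then:*

- *the unforced model is globally exponentially stable;*
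- *bounded inputs give bounded states;*
- *$\|\hat y\|_{L^2}\le\gamma\|u\|_{L^2}$ for all $u\in L^2$ when $\hat x(0)=0$.*

*Proof.* By the strict bounded real lemma (Boyd et al., 1994), some positive definite $Y$ satisfies

$$
2x^TY^{-1}(\hat Ax+\hat Bu)+|\hat Cx|^2-\gamma^2u^2<0\qquad\text{for all }(x,u)\neq0 .
$$

Let $\mathcal Y$ be the open set of all such $Y$. The quadratic term does not contribute to the derivative of $\hat x^TY^{-1}\hat x$. Hence, for some $\varepsilon>0$,

$$
\tfrac{d}{dt}\,\hat x^TY^{-1}\hat x\le-\varepsilon|\hat x|^2+\gamma^2u^2-\hat y^2 .
$$

Global existence and the three claims follow. ∎

## 3. Multi-Moment Matching for the First Three Regular Transfer Functions

In this section the points are as in Problem 1. The function $\hat H_3$ is quadratic in $(\hat N,\hat H)$. We make the equations triangular by using rows that annihilate the derivatives of $v$, and columns that are annihilated by the derivatives of $w$.

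### 3.1 The least order

**Theorem 3.1.** *Let $(\hat A,\hat B,\hat C)$ be any minimal real model of order*

$$
r>m(P_1+1)
$$

*with no pole at $\sigma_i,2\sigma_i,3\sigma_i$ and with $\hat H_1(\sigma_1)\ne0$. For all real jets $f_2$ on $[P_1,P_1]$ and $f_3$ on $[P,Q,L]$, there are real matrices $\hat N,\hat H$ such that $\hat H_2\equiv f_2$ and $\hat H_3\equiv f_3$.*

*Proof.* Let $\mathcal U$ be the space of real columns $b$ for which $wb$ vanishes up to order $L$ at every $3\sigma_i$. By Lemma 2.2(a), it has dimension $r-m(L+1)$ and contains a column $b_0$ with

$$
w(s)b_0=\frac{\prod_i(s-3\sigma_i)^{L+1}}{d(s)} .
$$

In particular, $w(2\sigma_i)b_0\ne0$ for every $i$.

**Case 1: $P>L$.** Here $\dim\mathcal U\ge P_1-L+1\ge P+1\ge L+2$. Choose independent columns $U=[b_0,\dots,b_{L+1}]$ in $\mathcal U$.

For real rows $\eta_0,\dots,\eta_L$, let $F$ be the matrix with rows $\hat C,\eta_0,\dots,\eta_L$. The matrix $\hat X(2\sigma_i)U$ is injective, and $\hat C\hat X(2\sigma_i)U\ne0$. Thus $\det(F\hat X(2\sigma_i)U)$ is a nonzero polynomial in the entries of the $\eta_\ell$. Choose these rows so that all $m$ determinants are nonzero.

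Choose columns $n_\ell$ with $w(s)n_\ell=s^\ell/d(s)$, and put

$$
\hat N=\sum_{\ell=0}^Ln_\ell\eta_\ell,\qquad\hat H=U\beta,\qquad\beta\in\mathbb R^{(L+2)\times r^2}.
$$

Since $w(s_3)U\equiv0$, equation (2.3) becomes

$$
\hat H_3\equiv\sum_{\ell=0}^L\frac{s_3^\ell}{d(s_3)}\,\eta_\ell\hat G_2\qquad\text{on }[P,Q,L].
$$

Write $f_3\equiv\sum_\ell s_3^\ell\,g_\ell(s_1,s_2)/d(s_3)$ with real jets $g_\ell$ on $[P,Q]$, and extend the $g_\ell$ to $[P_1,P_1]$ by zero coefficients. It suffices to achieve $F\hat G_2\equiv(f_2,g_0,\dots,g_L)^T$. By (2.2),

$$
F\hat G_2=F\hat X(s_2)\hat Nv(s_1)+F\hat X(s_2)U\,\beta\bigl(v(s_2-s_1)\otimes v(s_1)\bigr).
$$

The jet $F\hat X(s_2)U$ is invertible, so Lemma 2.2(b) supplies $\beta$.

**Case 2: $P\le L$.** The real rows $\eta$ with $\eta v\equiv0$ on $[P]$ form a space of dimension

$$
r-m(P+1)\ge P_1-P+1\ge L+1\ge P+1 .
$$

Choose independent rows $\eta_0,\dots,\eta_P$ in it. Since $\hat Cv(\sigma_1)\ne0$, the matrix $F$ with rows $\hat C,\eta_0,\dots,\eta_P$ has full row rank.

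*Step 1.* Apply Lemma 2.2(a) to each row of $\hat N$, so that at every $\sigma_i$, up to order $P$,

$$
F\hat X(2\sigma_i)\hat Nv(s_1)\equiv\bigl(f_2(s_1,2\sigma_i),\,1,\,s_1,\dots,s_1^P\bigr)^T. \tag{3.1}
$$

*Step 2.* The jet $w(s_2)b_0$ is invertible. By Lemma 2.2(b), there is a real row $\beta_1$ such that $\hat H=b_0\beta_1$ gives $\hat H_2\equiv f_2$ on $[P_1,P_1]$. The first row of (3.1) shows that $\beta_1(v(s_2-s_1)\otimes v(s_1))$ vanishes on $[P,0]$.

Let $g_a$ be the jet of $\eta_a\hat G_2$ on $[P,Q]$ at this stage. Then $g_a\equiv s_1^a$ on $[P,0]$. At each point we therefore have

$$
g_a\equiv\sum_{b=0}^P\Gamma_{ab}(s_2)s_1^b,\qquad\Gamma(2\sigma_i)=I .
$$

Since $\Gamma$ is invertible, there are real jets $\varphi_a$ with

$$
f_3-w(s_3)\hat N\hat G_2\equiv\sum_{a=0}^P\varphi_a(s_2,s_3)\,g_a\qquad\text{on }[P,Q,L]. \tag{3.2}
$$

*Step 3.* By Lemma 2.2(c), write $\varphi_a\equiv w(s_3)S_av(s_3-s_2)$. Define the final quadratic term by

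$$
\hat H(x\otimes z)=b_0(\beta_1+\beta_2)(x\otimes z)+\sum_{a=0}^P(\eta_az)\,S_ax ,
$$

where $\beta_2$ is chosen as follows. The last sum changes $\hat H_2$ by a jet that vanishes on $[P,P_1]$, because $\eta_av\equiv0$ on $[P]$. The second assertion of Lemma 2.2(b) gives a row $\beta_2$ that cancels this change and satisfies $\beta_2(x\otimes v(s_1))\equiv0$ on $[P]$ for every $x$. Hence $\hat H_2\equiv f_2$ still holds, and $\hat G_2$ is unchanged on $[P,Q]$.

Now consider (2.3) on $[P,Q,L]$. The last term vanishes, because $w(s_3)b_0\equiv0$ and $\eta_av(s_1)\equiv0$. The middle term equals $\sum_a\varphi_ag_a$. By (3.2), $\hat H_3\equiv f_3$. ∎

**Corollary 3.2.** *If the linear moments in Problem 1 are generic, the least order of a solution is exactly*

$$
r_*=\Bigl\lceil\frac{m(P_1+Q_2+L+3)}2\Bigr\rceil ,
$$

*whatever the moments of $H_2$ and $H_3$ are.*

*Proof.* Lemma 2.1(b) gives the lower bound. We have

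$$
M-2m(P_1+1)=m(\min(Q,L)+1)>0 ,
$$

so Theorem 3.1 applies to the model from Lemma 2.1(a). Extend the prescribed jet of $H_2$ from $[P_2,Q_2]$ to $[P_1,P_1]$ by zero coefficients. ∎

The proof gives the following procedure, which needs no nonlinear iteration.

> **Algorithm 1: Matching three regular transfer functions at the least order**
>
> 1. Compute the moments in Problem 1 by differentiating (2.1).
> 2. Compute the linear interpolant of order $r_*$ from Lemma 2.1(a).
> 3. If $P>L$, choose $U$ and $F$, form $\hat N$, and solve for $\beta$.
> 4. If $P\le L$, choose $F$ and solve successively for $\hat N$, $\beta_1$, the $S_a$, and $\beta_2$.

### 3.2 Globally stable models

Put $P_*=\max(P_1,Q+L)$.

**Theorem 3.3.** *Let $(\hat A,\hat B,\hat C)$ be any minimal real model of order*

$$
r\ge m(P_*+1)+\max(P+2,L+1) \tag{3.3}
$$

*with no pole at $\sigma_i,2\sigma_i,3\sigma_i$. Let $\mathcal Y$ be a nonempty open set of positive definite matrices. Then all real jets $f_2$ on $[P_1,P_1]$ and $f_3$ on $[P,Q,L]$ can be matched with $\hat N=0$ and a real $\hat H$ that is energy-preserving for some $Y\in\mathcal Y$.*

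*Proof.* Let $\mathcal A$ be the space of real rows $\zeta$ with $\zeta v\equiv0$ on $[P_*]$. Its dimension is at least $\max(P+2,L+1)$. Let the columns of $U$ be the transposes of a basis of $\mathcal A$. Choose $\eta_0,\dots,\eta_P\in\mathcal A$ so that the matrix $F$ with rows $\hat C,\eta_0,\dots,\eta_P$ has full row rank.

By Lemmas 2.2(a) and 2.3, choose $Y\in\mathcal Y$ so that, for every $i$, both

$$
F\hat X(2\sigma_i)YU\qquad\text{and}\qquad\bigl[w^{(\ell)}(3\sigma_i)\bigr]_{\ell=0}^L\,YU \tag{3.4}
$$

have full row rank.

First let $\hat H$ be a sum of terms $(\tau x)\Omega(\zeta,\xi)z$ with $\zeta\in\mathcal A$. By (2.5) and Lemma 2.2(b), we can obtain $\hat G_2\equiv\hat X(s_2)YU\varphi$ for any vector $\varphi$ of real jets on $[P_1,P_1]$. The first condition in (3.4) allows us to arrange

$$
F\hat G_2\equiv(f_2,1,s_1,\dots,s_1^P)^T .
$$

Next add terms $(\eta_az)\Omega(\zeta,\xi)x$ with $\zeta\in\mathcal A$. They do not change $\hat G_2$ on $[P_1,P_1]$, since $\eta_av(s_1)\equiv0$ there. On $[P,Q,L]$ we have

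$$
(s_2-s_1-\sigma_i)^{P+Q+1}\equiv0,\qquad(s_3-s_2-\sigma_i)^{Q+L+1}\equiv0 .
$$

Consequently $\eta_av(s_1)$, $\eta_av(s_2-s_1)$ and $\zeta v(s_3-s_2)$ all vanish on this box. The new terms therefore change neither $\hat G_2(\omega_2,\omega_3)$ nor the last term of (2.3). Each of them changes $\hat H_3$ by

$$
\bigl(w(s_3)Y\zeta^T\bigr)\bigl(\xi v(s_3-s_2)\bigr)s_1^a ,
$$

and these changes add.

Take complex linear combinations of these products. The factor $\xi v$ can be any jet of order $P_*$ at one $\sigma_i$, with zero jets at the other points. By (3.4), the first factor can be any jet of order $L$ at that $3\sigma_i$. Since $s_1$, $s_3-s_2$ and $s_3$ are coordinates, the products span all jets on $[P,Q,L]$. A real combination therefore gives $\hat H_3\equiv f_3$. ∎

**Corollary 3.4.**

*(a) For every system (1.1), Problem 1 has a solution of order $M+1$ with the stability properties of Lemma 2.4. Its poles can be any distinct negative numbers other than the nodes.*

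*(b) Suppose that $P=Q=L$, $m\ge3$ and the linear moments are generic. Then Problem 1 has an energy-preserving solution of the least order $r_*$. If the linear interpolant of that order is stable, the solution can be given the properties of Lemma 2.4.*

*Proof.* For (a), note that $M+1-m(P_*+1)$ is at least $P+Q+L+3$ if $P_*=P_1$, and at least $2P+L+3$ if $P_*=Q+L$. So (3.3) holds for the model of Lemma 2.1(c). For (b), we have $P_*=2P$ and

$$
r_*-m(2P+1)=\lceil m(P+1)/2\rceil\ge P+2 .
$$

In both cases apply Theorem 3.3. For the stability claims, take $\mathcal Y$ from Lemma 2.4. ∎

### 3.3 Comparison with projection

The next result uses the Hankel rank argument of bilinear realization theory (Isidori, 1973).

**Proposition 3.5.** *For any prescribed linear moments, there is a system (1.1) for which every projection (1.3) solving Problem 1 has order at least*

$$
(\min(P,L)+1)(\lfloor Q/2\rfloor+1).
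$$

*Proof.* Put $I_0=\min(P,L)$ and $J_0=\lfloor Q/2\rfloor$. Consider a chain of three linear systems. The first is driven by $u$, and each later one by $u$ times the output of its predecessor. This chain is bilinear, and its only nonzero regular transfer function is the third, which is the product of the three linear transfer functions.

By Lemma 2.1(c), a parallel connection of such chains has the jet

$$
H_3\equiv(s_2-2\sigma_1)^{J_0}\sum_{j=0}^{I_0}(s_1-\sigma_1)^j(s_3-3\sigma_1)^j
$$

at $(\sigma_1,2\sigma_1,3\sigma_1)$. A further linear system in parallel supplies the linear moments.

Since $H=0$, every projection has $\hat H=0$. The Taylor coefficients of $\hat H_3$ then have the form $c_{p,q,\ell}=a_\ell Z^qb_p$, with rows $a_\ell$, columns $b_p$ and $Z=-\hat X(2\sigma_1)\hat E$.

Form the matrix with entries $c_{p,j+k,\ell}$, rows indexed by $(\ell,j)$ and columns by $(p,k)$, where $p,\ell\le I_0$ and $j,k\le J_0$. It factors through $\mathbb C^r$. If the moments match, it is a permutation matrix of size $(I_0+1)(J_0+1)$. ∎

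Thus, for fixed $m$ and $P=Q=L$, projection needs quadratically many states in the worst case, whereas Corollary 3.4(a) always gives linear growth.

## 4. Multi-Moment Matching for the First $K$ Regular Transfer Functions

In this section, a jet in $k$ variables consists of the Taylor coefficients of total order less than $D$ in $\omega_1,\dots,\omega_k$ at all points $(\sigma_i,\dots,\sigma_i)$. By (2.1), the jet of $\hat G_k$ depends on the earlier $\hat G_j$ only through their jets.

The idea is to prescribe selected components of $\hat G_j$ for $j\le\lceil K/2\rceil$ only. The later moments are then generated by products of two such components. For even $K$ we also split an exponent into two digits, as in Paterson and Stockmeyer (1973).

**Theorem 4.1.** *Let $K\ge3$, $D\ge1$ and $\nu\ge1$ be integers, and let the $\sigma_i$ be distinct. Let $(\hat A,\hat B,\hat C)$ be any minimal real model of order*

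$$
r\ge\Bigl(1+\frac1\nu\Bigr)mD+\nu(K+3)D^{(K-1)/2} \tag{4.1}
$$

*with no pole at $k\sigma_i$, $k\le K$. Let $\mathcal Y$ be a nonempty open set of positive definite matrices. For all real jets $f_2,\dots,f_K$, there is a real $\hat H$, energy-preserving for some $Y\in\mathcal Y$, such that the model with $\hat N=0$ satisfies $\hat C\hat G_k\equiv f_k$ for $2\le k\le K$.*

*Proof.* **Families of jets.** Distribute the real points and the conjugate pairs over $\nu$ classes, always adding to a smallest class. The largest class then has $\mu\le m/\nu+2$ points. Let $e_c$ be the real jet that equals $1$ at the points of class $c$ and $0$ at the others.

Put $\kappa=\lceil K/2\rceil$. For $1\le j<\kappa$, let $\mathcal F_j$ be the monomials of degree less than $D$ in $\omega_1,\dots,\omega_j$. Let $\mathcal F_\kappa$ be the indexed family

$$
e_c\,g\,\theta,\qquad1\le c\le\nu,\quad g\in\mathcal F_{\kappa-1},\quad\theta\in\Theta .
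$$

For odd $K$, take $\Theta=\{1\}$. For even $K$, take

$$
\Theta=\{t^a,\;t^{a\rho}:0\le a<\rho\},\qquad t=\omega_1+\dots+\omega_\kappa,\qquad\rho=\lceil\sqrt D\rceil .
$$

In the even case $|\Theta|\le2\rho-1\le3\sqrt D$. Since $|\mathcal F_j|\le D^j$ for $j<\kappa$, in both cases

$$
h:=\sum_{j=2}^\kappa|\mathcal F_j|\le(\kappa-2)D^{\kappa-1}+3\nu D^{(K-1)/2}\le\nu KD^{(K-1)/2}.
$$

**Choice of rows and of $Y$.** Let $\mathcal A$ be the space of real rows $\zeta$ with $\zeta v\equiv0$. By (4.1),

$$
\dim\mathcal A=r-mD\ge h+\mu D+1 .
$$

Choose in $\mathcal A$ rows $\eta_{j,g}$, for $2\le j\le\kappa$ and $g\in\mathcal F_j$, and rows $\zeta_1,\dots,\zeta_{\mu D}$, so that together with $\hat C$ they are independent. Stack these rows and $\hat C$ into a matrix $F$. Separately, for $g\in\mathcal F_1$, choose a row $\eta_{1,g}$ with $\eta_{1,g}v\equiv g$.

Let the columns of $U$ be the transposes of a basis of $\mathcal A$, and put $Z=[\zeta_1^T,\dots,\zeta_{\mu D}^T]$. By Lemmas 2.2(a) and 2.3, choose $Y\in\mathcal Y$ with the following properties.

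(i) For $2\le k\le\kappa$ and every $i$, the matrix $F\hat X(k\sigma_i)YU$ has full row rank.

(ii) For $\kappa<k\le K$ and every class, the rows $w^{(\ell)}(k\sigma_i)YZ$, with $\sigma_i$ in the class and $\ell<D$, are independent.

Starting from $\hat H=0$, we add terms $(\eta z)\Omega(\zeta,\xi)x$ in steps $k=2,\dots,K$. Step $k$ will leave the jets of $\hat G_1,\dots,\hat G_{k-1}$ unchanged and achieve $\hat C\hat G_k\equiv f_k$. If $k\le\kappa$, it will also achieve

$$
\eta_{k,g}\hat G_k\equiv g,\qquad\eta_{j,g}\hat G_k\equiv0\quad(k<j\le\kappa),\qquad\zeta_l\hat G_k\equiv0\quad(l\le\mu D). \tag{4.2}
$$

For $k=1$, the relations (4.2) hold by the choice of the rows.

**Steps $2\le k\le\kappa$.** Add terms

$$
(\eta_{k-1,g}z)\,\Omega(\zeta,\xi)x,\qquad g\in\mathcal F_{k-1},\quad\zeta\in\mathcal A,
$$

with arbitrary $\xi$. By (4.2), such a term annihilates the jet of $\hat G_a\otimes\hat G_b$ for $a+b\le k$, except when $(a,b)=(1,k-1)$. Induction in (2.1) shows that the earlier jets are unchanged. By (2.5), the jet of $\hat G_k$ changes by

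$$
\hat X(s_k)Y\zeta^T\,\bigl(\xi v(\omega_k)\bigr)\,g(\omega_1,\dots,\omega_{k-1}).
$$

The factor $\xi v$ is an arbitrary real univariate jet, and $\mathcal F_{k-1}$ contains all monomials of degree less than $D$. Sums of these changes therefore give $\hat X(s_k)YU\varphi$ for any vector $\varphi$ of real jets. By (i), we can prescribe $F\hat G_k$ arbitrarily. This yields (4.2) and $\hat C\hat G_k\equiv f_k$.

**Steps $\kappa<k\le K$.** Put $a=k-\kappa$, so that $1\le a\le\kappa$. Add terms

$$
(\eta_{\kappa,g}z)\,\Omega(\zeta,\eta_{a,g'})x,\qquad g\in\mathcal F_\kappa,\quad g'\in\mathcal F_a,\quad\zeta\in\operatorname{span}\{\zeta_l\}.
$$

Apply such a term to $\hat G_{a'}\otimes\hat G_{b'}$ with $a'+b'\le k$. The result vanishes if $b'<\kappa$. If $b'\ge\kappa$, then $a'\le a\le\kappa$, so $\zeta\hat G_{a'}\equiv0$. Moreover, $\eta_{a,g'}\hat G_{a'}\equiv0$ unless $a'=a$. Only the pair $(a,\kappa)$ remains. Thus the earlier jets are unchanged, and $\hat C\hat G_k$ changes by

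$$
\bigl(w(s_k)Y\zeta^T\bigr)\,g'(\omega_{\kappa+1},\dots,\omega_k)\,g(\omega_1,\dots,\omega_\kappa). \tag{4.3}
$$

It remains to show that the products (4.3) span all jets over $\mathbb C$. The factor $e_c$ in $g$ restricts a product to one class. By (ii), the first factor can then be any jet in $s_k$ at one point of that class and zero at its other points. So we may work at a single point, with arbitrary polynomials in $s_k$ as coefficients.

If $a<\kappa$, the products $g'g$ include all monomials of degree less than $D$ in the variables other than $\omega_\kappa$. These variables and $s_k$ are coordinates, which proves the claim.

If $a=\kappa$, then $k=K$ is even. Use the coordinates

$$
\omega_1,\dots,\omega_{\kappa-1},\quad\omega_{\kappa+1},\dots,\omega_{K-1},\quad t,\quad s_K .
$$

The products $g'g$ include every monomial of degree less than $D$ in the first $K-2$ coordinates, multiplied by any of

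$$
t^{b}(s_K-t)^{b'\rho},\qquad0\le b,b'<\rho .
$$

As polynomials in $t$, these have leading coefficient $\pm1$, and their degrees are $0,1,\dots,\rho^2-1$. They therefore span $1,t,\dots,t^{D-1}$ over $\mathbb C[s_K]$. This proves the claim in the remaining case.

Hence a real combination of the terms gives $\hat C\hat G_k\equiv f_k$. Every term added is energy-preserving for $Y$. ∎

**Corollary 4.2.**

*(a) If $m\ge96D^{(K-3)/2}$ and the linear moments are generic, the least order of a solution of Problem 2 is exactly $\lceil KmD/2\rceil$. It is attained by an energy-preserving model.*

*(b) If $m\ge96D^{(K-3)/2}$, then for every system (1.1), Problem 2 has a solution of order $KmD+1$ with the stability properties of Lemma 2.4.*

*Proof.* For $\nu=4$, the right-hand side of (4.1) is at most $KmD/2$ when

$$
m\ge\frac{16(K+3)}{2K-5}\,D^{(K-3)/2}.
$$

The fraction is at most $96$ for $K\ge3$. Combine Theorem 4.1 with Lemma 2.1, and for (b) also with Lemma 2.4. ∎

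A parameter count shows that the powers of $D$ cannot be lowered.

**Proposition 4.3.**

*(a) If $m<(6K^3K!)^{-1/2}D^{(K-3)/2}$, then for almost every real jet $f_K$, no model (1.2) of order at most $\lceil KmD/2\rceil$ matches $f_K$.*

*(b) For fixed $K\ge4$, the bound (4.1) cannot be replaced by $r\ge c\,(mD+D^\alpha)$ with $\alpha<(K-1)/2$ and $c$ independent of $m$ and $D$.*

*Proof.* The real jets $f_K$ form a space of dimension

$$
m\binom{D+K-1}{K}\ge\frac{mD^K}{K!}.
$$

A model of order $r$ has $r^3+3r^2+2r\le6r^3$ real parameters. Its moments depend smoothly on them wherever they are defined. The attainable jets therefore form a null set if

$$
6r^3<mD^K/K!. \tag{4.4}
$$

For (a), use $r\le KmD$ in (4.4).

For (b), we may assume $\alpha\ge1$. Take $m=\lceil D^{\alpha-1}\rceil$. The proposed bound permits $r=O(D^\alpha)$. Since $3\alpha<\alpha-1+K$, inequality (4.4) holds for large $D$. ∎

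By Theorem 4.1, every real jet $f_K$ comes from some system of sufficiently large order. The obstruction therefore concerns actual reduction problems.

## 5. Examples

The table evaluates the formulas for Problem 1. The last column is the order from which Theorem 3.3 applies to a given minimal linear model.

| $m$ | $(P,Q,L)$ | Spanning vectors (2.4) | Least order $r_*$ for generic moments | Threshold (3.3) |
|---|---|---|---|---|
| 2 | $(1,1,2)$ | 32 | 10 | 11 |
| 3 | $(2,2,2)$ | 90 | 20 | 19 |
| 3 | $(5,5,5)$ | 396 | 42 | 40 |
| 1 | $(10,10,10)$ | 462 | 27 | 33 |

The first row corresponds to the RC circuit and Burgers experiments of Asif et al. (2019). They use the points $0.1$ and $10$ and report order $23$.

For an example that can be checked by hand, take $\sigma_1=1$ and $P=Q=L=0$. Let

$$
\hat A=\operatorname{diag}(-1,-2),\qquad\hat B=\hat C^T=(1,1)^T,
$$

and prescribe $f_2=3$. The row $\eta_0=(2,-3)$ annihilates $v(1)=(1/2,1/3)^T$. Following Case 2 of Theorem 3.1, choose

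$$
\hat N=\begin{pmatrix}12&0\\8&0\end{pmatrix},\qquad\hat H(x\otimes z)=c\,x_1(2z_1-3z_2)\begin{pmatrix}1\\0\end{pmatrix}.
$$

At the interpolation point, $\hat G_2=(2,1)^T$. Hence $\hat H_2(1,2)=3$ and $\hat H_3(1,2,3)=46/5+c/8$. The parameter $c$ gives the third moment any desired value without affecting the others.

## 6. Conclusion

For generic linear moments, the conditions of Asif et al. (2019) can be met with exactly as many states as their linear part requires. The same holds for any number of transfer functions once there are enough interpolation points. Above explicit thresholds, the nonlinearity can be chosen to preserve energy, so that a stable linear model yields a globally stable nonlinear one.

The linear interpolant of least order need not be stable, and our unconditional stability results use about twice as many states. All statements concern exact arithmetic and a single input and output. We have not studied the conditioning of the construction or its accuracy away from the interpolation points. Using the remaining freedom in $\hat H$ to improve both is a natural next step.
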